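# REINFORCE with Random Time Horizons Either Converges or Explodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient formulas for random, policy-dependent time horizons provide unbiased estimators. We study where stochastic gradient ascent goes when it uses them. Consider tabular softmax policies in any finite Markov decision process in which a cost is paid until a target is hit. For every constant learning rate, batch size and initialization, we prove that almost surely either the policy becomes globally optimal or its largest expected runtime tends to infinity. The first alternative always has positive probability. The second also occurs. On a fixed deterministic problem with seven states, reward-to-go REINFORCE drives the expected return to $-\infty$ with positive probability, from every initialization, for every constant learning rate and for the usual decreasing ones. Exact gradient ascent never fails in this way. A reset rule without tuning parameters restores almost sure global convergence on the whole problem class.

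## 1. Introduction

Many control tasks ask for a policy $\pi$ that reaches a target set $\mathcal T$ cheaply, that is, one that maximizes
$$
J(\pi)=\mathbb E_\pi\Big[\sum_{n=0}^{N-1}r(S_n,A_n)\Big],\qquad N=\min\{n:S_n\in\mathcal T\},\qquad r<0 .
$$
Ribera Borrell, Richter and Schütte (2025) derive policy gradient formulas for such random horizons and use them in stochastic gradient ascent. All three of their experiments have rewards of this form. Whether the resulting algorithms find an optimal policy is left open.

The obstacle is that some policies never reach the target. Near them, the return, its curvature and the gradient noise are all unbounded. A long episode causes a large update, which can cause a still longer episode. This feedback cannot occur with a bounded horizon or a discount factor.

We analyze it for finite state and action spaces and obtain the following results.

- **A dichotomy.** With any constant learning rate, REINFORCE almost surely either converges to the optimal values or explodes. There are no suboptimal limits and no bounded oscillations of the values (Theorem 2.1).
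- **Explosion occurs.** On one seven-state problem, the reward-to-go estimator diverges with positive probability. Small learning rates, Robbins–Monro rates such as $1/k$, large batches and good initializations all fail to prevent this (Theorem 2.2).
- **Global convergence can be restored.** A reset rule that intervenes finitely often gives almost sure convergence on every problem in the class (Corollary 2.4).

### 1.1. Related work

REINFORCE is due to R. J. Williams (1992). With exact gradients, global convergence for discounted softmax policies was proved by Agarwal et al. (2021) and Mei et al. (2020), and for arbitrary step sizes by Liu et al. (2024). Zhang et al. (2021) treat sampled gradients with a log-barrier regularizer.

The closest results concern the unregularized stochastic method. Mei et al. (2023, 2024) prove almost sure convergence in bandits, the second paper for every constant learning rate. Lattimore (2026) and Jia and Ouyang (2026) give regret bounds. Robertson et al. (2025) extend convergence for every constant learning rate to finite-horizon problems. We borrow two ideas from this line of work: comparing the drift of a logit with its variance, and showing that every action is sampled infinitely often. Theorem 2.2 shows that the conclusion of Robertson et al. is false for random horizons, and Theorem 2.1 shows what replaces it.

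Our problems are stochastic shortest path problems (Bertsekas and Tsitsiklis, 1991). Q-learning is stable on this class (Yu and Bertsekas, 2013), and Nanda and Chen (2026) study natural policy gradient for shortest path problems. Lee and Ryu (2025) analyze projected and natural policy gradient for total rewards. They assume that every policy has finite value, which for $r<0$ excludes the non-terminating policies studied here.

### 1.2. Outline of the article

Section 2 gives the setting and the main results. Section 3 describes the examples, and Section 4 lists open questions. All proofs are in the appendix.

## 2. REINFORCE with random time horizons

Let $\mathcal S$ be a finite set of non-terminal states. Each action set $\mathcal A(s)$ has at most $m$ elements, where $m\ge2$. Action $a$ leads from $s$ to $s'\in\mathcal S\cup\mathcal T$ with probability $p(s',s,a)$, the initial distribution is $\rho_0$, and
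$$-r_+\le r(s,a)\le -r_-<0 .$$
We discard the states that cannot be reached from the support of $\rho_0$, and assume that $\mathcal T$ can be reached from every remaining state. In particular, $\rho_0$ may be a point mass and optimal actions may be tied.

A policy is *proper* if $N<\infty$ almost surely from every state. We write $V^\pi$ for its value function, $V^*$ for the optimal value function, and
$$H(\pi)=\max_{s\in\mathcal S}\mathbb E_\pi[N\mid S_0=s]$$
for its largest expected runtime. Every softmax policy $\pi_\theta(s,a)\propto e^{\theta(s,a)}$ is proper, but $H(\pi_\theta)$ is in general unbounded in $\theta$.

In iteration $k$, REINFORCE draws $K$ independent episodes from $\pi_k=\pi_{\theta_k}$ and sets
$$
\theta_{k+1}=\theta_k+\frac{\lambda_k}{K}\sum_{\text{episodes}}\ \sum_{n=0}^{N-1}W_n\,\nabla_\theta\log\pi_\theta(S_n,A_n)\Big|_{\theta=\theta_k}. \tag{1}
$$
Let $G_n=\sum_{j=n}^{N-1}r(S_j,A_j)$. We consider the *total return* $W_n=G_0$ and the *reward-to-go* $W_n=G_n$. These are Algorithms 1 and 2 of Ribera Borrell et al. (2025), the latter with the whole memory used, as in their experiments.

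### 2.1. Convergence vs. explosion

**Theorem 2.1 (Dichotomy).** *Let $\lambda_k=\lambda>0$ and $K\ge1$ be arbitrary, and use either estimator. For every $\theta_0$, almost surely exactly one of the following holds:*

- *Convergence: $V^{\pi_k}(s)\to V^*(s)$ for all $s\in\mathcal S$.*
- *Explosion: $H(\pi_k)\to\infty$.*

*Moreover, for every $B<\infty$, the probability of convergence is bounded away from zero on $\{\theta_0:H(\pi_{\theta_0})\le B\}$.*

The return need not improve in expectation, so the proof does not use it as a Lyapunov function. We prove the last statement first, by induction over the values of deterministic policies and over the set of states in which the policy is still undecided. The set $\{H\le B\}$ is unbounded in $\theta$, and on it the states can be visited at arbitrarily different rates. The key step shows that a bounded number of suitable episodes settles one more state, however long one has to wait for them. Lévy's zero–one law then gives the dichotomy.

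**Theorem 2.2 (Explosion occurs).** *There is a problem with seven states, deterministic transitions and $r\equiv-1$ with the following property. Use the reward-to-go estimator with any $K\ge1$ and any deterministic learning rates satisfying*
$$\lambda_-(k+1)^{-2}\le\lambda_k\le\lambda_+$$
*for some $\lambda_\pm>0$. Then, for every $\theta_0$, with positive probability $J(\pi_k)\to-\infty$ and the average length of the simulated episodes tends to infinity. The supremum of this probability over $\theta_0$ is one.*

The customary appeal to stochastic approximation (Sutton and Barto, 2018, Section 13.3) therefore needs more than unbiasedness and a condition on the step sizes. The failure is caused by sampling alone.

**Proposition 2.3 (Exact gradients).** *For every $\lambda>0$ and $\theta_0$, the iteration $\theta_{k+1}=\theta_k+\lambda\nabla_\theta J(\pi_{\theta_k})$ satisfies $V^{\pi_k}\to V^*$.*

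### 2.2. Safeguards and global convergence

By Theorem 2.1, it suffices to prevent explosion. This can be done without knowing any constant of the problem.

Record which transitions $(s,a,s')$ have been observed, and let $j$ be the number of resets so far. After each update, check whether every visited state is joined to $\mathcal T$ by a path of observed transitions whose actions all have current probability at least $2^{-j}$. If not, reset $\theta$ to $\theta_0$. The rule is in the spirit of the expanding truncations of Chen and Zhu (1986).

**Corollary 2.4 (Resets).** *With this rule, for either estimator and every $\lambda>0$, $K$ and $\theta_0$, almost surely there are finitely many resets and $V^{\pi_k}\to V^*$.*

A geometric time-out also works, but its rate must be small enough for the problem at hand. The proof uses the argument behind Blackwell optimality (Blackwell, 1962).

**Corollary 2.5 (Time-outs).** *Each problem has a $\gamma_0<1$ with the following property. Let $\gamma\in(\gamma_0,1)$, and stop each episode independently with probability $1-\gamma$ after every step. Then, for either estimator and every $\lambda>0$, $K$ and $\theta_0$, almost surely $V^{\pi_k}\to V^*$. Both values refer to the original, undiscounted problem.*

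## 3. Examples

### 3.1. A ring of three traps

The problem in Theorem 2.2 has a start state $o$ and states $u_i,g_i$ for $i\in\mathbb Z/3\mathbb Z$. Every step has reward $-1$, and the optimal return is $-3$.

| State | Actions and successors |
|---|---|
| $o$ | action $i$ leads to $u_i$, for $i=0,1,2$ |
| $u_i$ | *stay* leads to $u_i$; *go* leads to $g_i$ |
| $g_i$ | *exit* leads to $\mathcal T$; *detour* leads to $u_{i-1}$ |

Suppose the policy almost always follows $o,u_i,g_i,\mathcal T$, while $u_{i-1}$ is a trap in which it almost always stays. Eventually an episode takes the detour and spends a very long time in $u_{i-1}$.

The update opens this trap. It also charges the whole cost to the actions taken before the detour. This turns $u_i$ into a much deeper trap and redirects $o$ to $u_{i+1}$. The situation has reproduced itself with $i+1$ in place of $i$. Appendix B.5 shows that the probabilities of leaving this cycle are summable.

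### 3.2. A single trap

For the total return estimator, one state is enough to destroy convergence in the mean.

**Proposition 3.1.** *Consider one state with actions* stay *and* go*, where* go *terminates and $r\equiv-1$. With the total return estimator, $\mathbb E[J(\pi_k)]\to-\infty$ for every constant $\lambda>0$, every $K$ and every $\theta_0$.*

## 4. Conclusion and outlook

For tabular softmax policies and constant learning rates, runaway episode lengths are the only way in which REINFORCE can fail on a shortest path problem. This failure does occur, and it can be removed without biasing the gradient or changing the objective.

We do not know whether the total return estimator can explode with positive probability. Theorem 2.1 covers it, but Theorem 2.2 does not. Our probability bounds are qualitative, and explosion from a given initialization may be very unlikely. Continuous state spaces and function approximation remain open.

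## Appendix A. Notation and setting

Let $\eta^\pi(s)$ be the expected number of visits to $s$ in an episode, and let $w^\pi(s,a)=\eta^\pi(s)\pi(s,a)$. For $v:\mathcal S\to\mathbb R$, extended by zero to $\mathcal T$, define the advantage
$$D^v(s,a)=r(s,a)+\sum_{s'}p(s',s,a)v(s')-v(s).$$
We write $\eta_k,w_k$ for the quantities belonging to $\pi_k$, and $D_k$ for the advantage with $v=V^{\pi_k}$. The symbols $\mathbb E_k,\mathbb P_k$ denote conditioning on the past before iteration $k$. We put $\xi_k=\theta_{k+1}-\theta_k$, and $e_a$ is a unit vector. Constants may depend on the problem, on $K$ and on $\lambda$ or $\lambda_\pm$.

We use five standard facts.

**(F1)** For proper $\pi$ and any $v$, telescoping gives
$$V^\pi(s)-v(s)=\mathbb E_\pi\Big[\sum_{n<N}D^v(S_n,A_n)\,\Big|\,S_0=s\Big].$$

**(F2)** Some proper deterministic policy is optimal from all states, and $\max_aD^{V^*}(s,a)=0$ for all $s$. This holds whenever a proper policy exists and each improper policy has value $-\infty$ somewhere (Bertsekas and Tsitsiklis, 1991). By (F1), $D^v\le0$ implies $v\ge V^*$.

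**(F3)** If a deterministic policy $\sigma$ satisfies $D^v(s,\sigma(s))\ge0$ for all $s$, then it is proper and $V^\sigma\ge v$. Indeed, on a recurrent class inside $\mathcal S$, the stationary mean of $D^v$ would equal that of $r$, which is negative.

**(F4)** If $\sigma$ is proper and deterministic and $\pi(s,\sigma(s))\ge\zeta$ for all $s$, then
$$H(\pi)\le B(\zeta):=|\mathcal S|(\zeta p_{\min})^{-|\mathcal S|},$$
where $p_{\min}$ is the smallest positive transition probability. Conversely, if $H(\pi)\le B$, then such a $\sigma$ exists with $\zeta=1/(mB)$. To see this, note that every nonempty subset of $\mathcal S$ contains a state from which it is left in one step with probability at least $1/B$. Some action of probability at least $1/(mB)$ can therefore leave it. Start from $\mathcal S$ and remove such states one at a time.

**(F5)** Let $X_k$ be adapted increments with $|\mathbb E_kX_k|+\mathbb E_kX_k^2\le Cb_k$, where the $b_k$ are bounded and predictable. Almost surely, $\sum X_k$ converges on $\{\sum b_k<\infty\}$, and $\sum_{j<k}(X_j-\mathbb E_jX_j)=o(\sum_{j<k}b_j)$ on $\{\sum b_k=\infty\}$ (D. Williams, 1991, §§12.13–12.14).

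By (F1)–(F4), $V^{\pi_k}\to V^*$ holds if and only if $\pi_k(s,b)\to0$ whenever $D^{V^*}(s,b)<0$. In that case $H(\pi_k)$ is bounded, so the two alternatives of Theorem 2.1 exclude each other.

Let $\mathcal V$ be the finite set of value functions of proper deterministic policies. Given $v\in\mathcal V$, call an action *inferior* if its advantage $D^v$ is negative and *superior* if it is positive. Let $\beta(s)$ be the total probability of the inferior actions at $s$. Fix $\Delta>0$ no larger than any nonzero $|D^v(s,a)|$ with $v\in\mathcal V$.

## Appendix B. Proofs and additional statements

In B.1–B.4 the learning rate is a constant $\lambda$.

### B.1. Noise and exploration

**Lemma B.1.** *Let $H(\pi)\le B$. Let $\Gamma$ be the event that an episode uses a pair from a given set of state-action pairs, and put $u(s)=\mathbb P(\Gamma\mid S_0=s)$. For every initial distribution,*
$$\eta^\pi(s)u(s)\le B\,\mathbb P(\Gamma),\qquad \mathbb E[N^4\mathbf 1_\Gamma]\le C_B\,\mathbb P(\Gamma).\tag{2}$$
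*Consequently, if $H(\pi_k)\le B$, then*
$$\mathbb E_k\xi_k(s,a)=\lambda w_k(s,a)D_k(s,a),\qquad \mathbb E_k\xi_k(s,a)^2\le C_Bw_k(s,a),\qquad\sum_a\xi_k(s,a)=0.\tag{3}$$

*Proof.* We have $\eta^\pi(s)\le B\,\mathbb P(\text{visit }s)$. The strong Markov property gives $\mathbb P(\text{visit }s)\,u(s)\le\mathbb P(\Gamma)$. This proves the first bound.

Let $\tau$ be the first time a pair from the set is used, with $\tau=\infty$ off $\Gamma$. The first bound, applied with initial state $s$, gives
$$\mathbb E_s[(\tau+1)\mathbf 1_\Gamma]\le\mathbb E_s\sum_{n<N}u(S_n)\le|\mathcal S|B\,u(s).$$
Hence $\mathbb P_s(j\le\tau<\infty)\le u(s)/2$ for $j=\lceil2|\mathcal S|B\rceil$. By the Markov property, $\mathbb P_s(ij\le\tau<\infty)\le2^{-i}u(s)$ for all $i$. The time remaining after $\tau$ also has a uniform geometric tail, because $H(\pi)\le B$. This proves the second bound.

One episode contributes $g=\sum_{n<N}W_n\mathbf 1_{S_n=s}(\mathbf 1_{A_n=a}-\pi(s,a))$ to coordinate $(s,a)$. These contributions sum to zero over $a$. The last factor has conditional mean zero, so rewards before time $n$ do not affect $\mathbb Eg$, and the later rewards give $\mathbb Eg=w_kD_k$. Finally,
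$$|g|\le r_+N^2\big(\mathbf 1_{\text{use }(s,a)}+\pi(s,a)\mathbf 1_{\text{visit }s}\big).$$
So (2) yields $\mathbb Eg^2\le C_Bw_k(s,a)$, and averaging over the batch preserves this bound. ∎

**Lemma B.2.** *Almost surely on $\{\sup_kH(\pi_k)<\infty\}$, every pair satisfies $\sum_kw_k(s,a)=\infty$ and $\liminf_kD_k(s,a)\le0$.*

*Proof.* We apply (F5) to increments multiplied by $\mathbf 1_{H(\pi_k)\le B}$, for each integer $B$. Fix $s$, omit it from the notation, and put $Z_k=\sum_ae^{\theta_k(a)}$. We first show that
$$\sum_k\eta_k=\infty\quad\Longrightarrow\quad\sum_k\eta_k/Z_k=\infty.\tag{4}$$

Suppose the second sum is finite. Since $w_k(a)\mathbf 1_{\theta_k(a)\le0}\le\eta_k/Z_k$, the series $\sum_k\xi_k(a)\mathbf 1_{\theta_k(a)\le0}$ converges. Beyond some index, all its sums over intervals have modulus less than one. If $\theta_k(a)\le-1$ at such an index, then by induction $\theta(a)$ stays within distance one of this value forever. Hence every logit at $s$ is bounded below. Their sum is constant, so $Z_k$ is bounded and $\sum\eta_k<\infty$. This proves (4).

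For every $a$ we have $\eta_k/Z_k=w_k(a)e^{-\theta_k(a)}$. If $\sum w_k(a)<\infty$, then $\theta_k(a)$ converges, and (4) gives $\sum\eta_k<\infty$. Thus $\sum\eta_k(s)=\infty$ implies $\sum w_k(s,a)=\infty$ for all $a$. We also have $\eta_k\ge\rho_0$ and $\eta_k(s')\ge w_k(s,a)p(s',s,a)$. The first claim follows by induction along paths from the support of $\rho_0$.

If $\liminf D_k(a)>0$, then (3) and (F5) give $\theta_k(a)\ge c\sum_{j<k}w_j(a)$ for some $c>0$ and all large $k$. The $w_k$ are bounded, so $\sum w_k(a)e^{-\theta_k(a)}<\infty$. This contradicts (4). ∎

### B.2. Keeping inferior actions rare

Given $U\subseteq\mathcal S$, a *contact* is an iteration in which some episode visits $U$. Let $q_k$ be the conditional probability that iteration $k$ is a contact. The logits on $U$ change only in contacts.

**Lemma B.3.** *Fix $v\in\mathcal V$ and $B<\infty$. There are $\kappa\in(0,\frac12]$, constants $c,C>0$ and, for each inferior pair $(s,b)$, a bounded function $f_{s,b}(\theta)>0$ with the following properties.*

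*(a) Along any sequence of parameters, $f_{s,b}\to0$ if and only if $\pi_\theta(s,b)\to0$.*

*(b) Suppose that $H(\pi_k)\le B$, that each superior action has probability at most $\kappa$, and that $\beta_k\le\kappa$ outside $U$. Then for $s\notin U$ and $f=f_{s,b}$,*
$$\mathbb E_kf(\theta_{k+1})\le f(\theta_k)-c\,w_k(s,b)f(\theta_k)^2+Cq_kf(\theta_k)^2 .$$
*If $U=\emptyset$, then in addition $D_k\ge\Delta/2$ on all superior pairs.*

*Proof.* Let $u(s)$ be the probability of visiting $U$ from $s$, and put $C_1=B\max|D^v|$. Under the hypotheses of (b), (F1) gives
$$-C_1(\kappa+u(s))\le V^{\pi_k}(s)-v(s)\le C_1m\kappa .$$
Choose $\kappa$ with $C_1(m+1)\kappa\le\Delta/2$. Then $D_k(s,b)\le-\Delta/2+C_1u(s)$ for inferior pairs. The claim about superior pairs follows in the same way.

We have $|D_k|\le r_+(B+1)$. Choose $M_0>0$ with $me^{-M_0}r_+(B+1)\le\Delta/4$, and set
$$\varphi(\theta)=\sum_a\big(\theta(s,a)-\theta(s,b)+M_0\big)^+,\qquad f=\frac1{L_0+\varphi},$$
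with $L_0\ge1$ to be chosen. Put $t=\max_a\theta(s,a)-\theta(s,b)$. Then $t\le\varphi\le m(t+M_0)$ and $t\le-\log\pi_\theta(s,b)\le t+\log m$. This proves (a).

Let $I\ni b$ be the set of actions whose summand in $\varphi(\theta_k)$ is positive. Then $\varphi(\theta_{k+1})\ge\varphi(\theta_k)+X$, where
$$X=\sum_{a\in I}\big(\xi_k(s,a)-\xi_k(s,b)\big)=-|I|\,\xi_k(s,b)-\sum_{a\notin I}\xi_k(s,a).$$
Write $w=w_k(s,b)$. For $a\notin I$ we have $w_k(s,a)\le e^{-M_0}w$. Hence (3) gives
$$\mathbb E_kX\ge\lambda w\big(\Delta/4-mC_1u(s)\big),\qquad\mathbb E_kX^2\le C_2w,$$
with $C_2$ independent of $L_0$.

Put $z=1/f(\theta_k)\ge L_0$. Treating the cases $X\ge-z/2$ and $X<-z/2$ separately gives
$$f(\theta_{k+1})\le\frac1{\max(L_0,z+X)}\le\frac1z-\frac X{z^2}+\frac{4X^2}{L_0z^2}.$$
Choose $L_0$ with $4C_2/L_0\le\lambda\Delta/8$ and take expectations. Since $w\,u(s)\le Bq_k$ by (2), this proves (b). ∎

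### B.3. Steering the undecided states

Fix $v\in\mathcal V$, a nonempty set $U\subseteq\mathcal S$, and a non-inferior action $a_s$ for each $s\in U$. We consider iterations at which
$$\beta\le\tfrac12\ \text{ outside }U,\qquad\beta>\varepsilon\ \text{ on }U,\tag{5}$$
for some $\varepsilon>0$. We need the following notions.

- The *lead* over an action $b$ at $s\in U$ is $\ell(s,b)=\theta(s,a_s)-\theta(s,b)$.
- The *deficit* $\chi$ is the least nonnegative integer such that all leads are at least $-\chi$. We put $\zeta_\chi=e^{-\chi}/(2m)$, so that $\pi(s,a_s)\ge2\zeta_\chi$.
- An action $b\ne a_s$ is a *rival* if $\ell(s,b)<\log2$.
- The action $b_s$ is the first rival at $s$ in a fixed ordering. If $s$ has no rival, $b_s$ is its most probable inferior action.

Put $\alpha_0=\lambda r_-/K$. A contact is *favourable* if, at every visited $s\in U$,
$$\xi_k(s,\cdot)=\alpha\big(\pi_k(s,\cdot)-e_{b_s}\big)+\alpha'\big(\pi_k(s,\cdot)-e_{a_s}\big),\qquad\alpha_0\le\alpha\le\Lambda(\chi),\quad0\le\alpha'\le\tfrac12\zeta_\chi\alpha .\tag{6}$$
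Here $\alpha,\alpha'$ may depend on $s$, and $\Lambda$ is provided by the next lemma.

**Lemma B.4.** *There are a nondecreasing function $\Lambda$, independent of $\varepsilon$, and numbers $\varrho(\chi,\varepsilon)>0$ such that (5) implies*
$$\mathbb P_k(\text{favourable contact})\ge\varrho(\chi,\varepsilon)\,q_k.$$

*Proof.* Let $\sigma(s)=a_s$ on $U$. Elsewhere, let $\sigma(s)$ be the most probable non-inferior action. By (F3), $\sigma$ is proper, and by (F4), $H(\pi_k)\le B(\zeta_\chi)$. By (2) and Markov's inequality, an episode conditioned to visit $U$ does so within $\Lambda_1(\chi)$ steps with probability at least $\frac12$.

From the first visit to $U$ onwards we prescribe a rotor walk (cf. Holroyd et al., 2008). Put $j=\lceil2/\zeta_\chi\rceil$.

- Outside $U$, play $\sigma(s)$.
- On successive visits to $s\in U$, play $b_s$ exactly $j$ times, then $\sigma(s)$ once, and repeat.
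- After $\sigma(s)$, move to a fixed successor that is closer to $\mathcal T$ in the transition graph of $\sigma$.
- After $b_s$, move to any fixed possible successor.

Let $n_d$ be the largest number of visits to a state at distance $d$ from $\mathcal T$ in that graph. Then $n_0\le1$ and $n_d\le(j+1)(n_{d-1}+1)$. So the walk terminates within $\Lambda_2(\chi)$ steps. Each step has probability at least $p_{\min}\min(\zeta_\chi,\varepsilon/m)$.

Along such an episode, for both estimators, $-W_n$ is nonincreasing in $n$ and lies in $[r_-,r_+(\Lambda_1+\Lambda_2)]$. The first visit to $s\in U$ uses $b_s$, and each use of $a_s$ is preceded by its own block of $j$ uses of $b_s$. Hence (6) holds with $\Lambda\ge\lambda r_+(\Lambda_1+\Lambda_2)\Lambda_2$, provided every episode of the batch that visits $U$ behaves in this way. Given which episodes visit $U$, they are independent. We may therefore take
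$$\varrho=\Big(\tfrac12\big(p_{\min}\min(\zeta_\chi,\varepsilon/m)\big)^{\Lambda_2}\Big)^K .\qquad∎$$

**Lemma B.5.** *For every $\chi_0$ there is a $\chi^*$, independent of $\varepsilon$, and there is an integer $M=M(\chi_0,\varepsilon)$, such that the following holds. Any sequence of favourable contacts made under (5), starting with deficit at most $\chi_0$, keeps the deficit at most $\chi^*$ and has fewer than $M$ members.*

*Proof.* Fix a visited state and write $a=a_s$. By (6), the lead over $b\neq a$ changes by
$$(\alpha+\alpha')(\pi(a)-\pi(b))+\alpha\mathbf 1_{b=b_s}-\alpha'.$$
This has three consequences.

1. If $b$ is not a rival, then $\pi(a)-\pi(b)\ge\zeta_\chi$, so its lead does not decrease. In particular, no new rivals appear.
2. The lead $\ell$ over $b_s$ increases by at least $\alpha(1-\pi(b_s))+\alpha\pi(a)-2\alpha'\ge\alpha_0/(1+e^{-\ell})$.
3. The new deficit is at most $\Psi(\chi):=\chi+\lceil4\Lambda(\chi)\rceil$.

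Split the sequence into stages during which the sets of rivals are constant. By 1, there are at most $m|U|+1$ stages.

Consider a stage that starts with deficit at most $\chi$. At a state with a rival, $b_s$ is fixed during the stage. By 2, its lead stays at least $-\chi$ and gains at least $\alpha_0/(1+e^\chi)$ in each contact that visits $s$. Hence at most
$$n(\chi)=|U|\big(1+\lceil(\chi+1)(1+e^\chi)/\alpha_0\rceil\big)$$
contacts of the stage visit a state with a rival. By 1, the other contacts do not raise the deficit. So the deficit during the stage is bounded by the $n(\chi)$-fold iterate of $\Psi$ at $\chi$.

Repeating this over the stages gives $\chi^*$. It also bounds the total number of contacts that visit a state with a rival. Neither bound involves $\varepsilon$.

Every other contact visits a state of $U$ without rivals. There $\pi(s,b_s)>\varepsilon/m$, so the lead over $b_s$ lies in $[\log2,\log(m/\varepsilon)]$. It gains at least $\alpha_0/2$ and never decreases afterwards. There are therefore at most $m|U|\big(1+2\log(m/\varepsilon)/\alpha_0\big)$ such contacts. ∎

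### B.4. The dichotomy and its consequences

Let $h(\theta)$ be the probability of convergence when $\theta_0=\theta$. Call a set of parameters *winning* if $h$ is bounded away from zero on it. Finite unions of winning sets are winning. Define
$$\mathcal R(v,U,\omega,\delta)=\{\theta:\ \beta\le1-\omega\text{ on }U,\ \ \beta\le\delta\text{ outside }U\}.$$
For $U=\mathcal S$ this set does not depend on $\delta$, and we write $\mathcal R(v,\omega)$.

**Proposition B.6.** *For all $v\in\mathcal V$, $U\subseteq\mathcal S$ and $\omega\in(0,\frac12]$, there is a $\delta>0$ such that $\mathcal R(v,U,\omega,\delta)$ is winning.*

*Proof.* We use downward induction on $v$ in the pointwise order and, for fixed $v$, upward induction on $|U|$.

The outer hypothesis implies that, for all $\omega,\kappa\in(0,\frac12]$, the set
$$\mathcal E(\omega,\kappa)=\{\theta\in\mathcal R(v,\omega):\text{ some superior action has probability}\ge\kappa\}$$
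is winning. Indeed, for $\theta$ in this set, choose a deterministic policy $\sigma$ with non-inferior actions of probability at least $\omega'=\min(\omega/m,\kappa)$, one of them superior. By (F1) and (F3), $v'=V^\sigma$ satisfies $v'\ge v$ and $v'\ne v$. The actions of $\sigma$ have zero advantage for $v'$, so $\theta\in\mathcal R(v',\omega')$.

*The case $U=\emptyset$.* Apply Lemma B.3 with $B=B(1/(2m))$, and let $F$ be the sum of all $f_{s,b}$. Choose $y>0$ such that $F<y$ implies $\beta\le\kappa$ everywhere. Choose $\delta$ such that $F\le y/2$ on $\mathcal R(v,\emptyset,\omega,\delta)$, and start in this set.

Let $\tau$ be the first $k$ at which $F(\theta_k)\ge y$ or some superior action has probability at least $\kappa$. Before $\tau$ we have $H(\pi_k)\le B$ by (F3) and (F4). So each $f_{s,b}(\theta_{k\wedge\tau})$ is a nonnegative supermartingale. Therefore, with probability at least $\frac12$, either $\tau=\infty$ or $F(\theta_\tau)<y$.

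In the second case, $\theta_\tau$ lies in the winning set $\mathcal E(\frac12,\kappa)$.

In the first case, Lemmas B.2 and B.3(b) show that there is no superior pair, so $v=V^*$. Each $f_{s,b}(\theta_k)$ converges, and $\sum_kw_k(s,b)f_{s,b}(\theta_k)^2<\infty$ by Lemma B.3(b). Since $\sum_kw_k(s,b)=\infty$, the limit is zero. Hence $V^{\pi_k}\to V^*$.

The strong Markov property now shows that $\mathcal R(v,\emptyset,\omega,\delta)$ is winning.

*The case $U\ne\emptyset$.* We choose the constants in the following order.

1. Put $\chi_0=\lceil\log(m/\omega)\rceil$, take $\chi^*\ge\chi_0$ from Lemma B.5, and put $\omega^*=\zeta_{\chi^*}$.
2. Apply Lemma B.3 with $B=B(\omega^*)$, obtaining $\kappa$ and $C$. Let $F$ be the sum of the $f_{s,b}$ with $s\notin U$.
3. By the inner hypothesis, choose $\varepsilon\in(0,\kappa]$ such that the set
$$\mathcal W=\mathcal E(\omega^*,\kappa)\cup\bigcup_{s\in U}\mathcal R(v,U\setminus\{s\},\omega^*,\varepsilon)$$
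is winning. This step uses that $\chi^*$ does not depend on $\varepsilon$.
4. Put $M=M(\chi_0,\varepsilon)$ and $\varrho=\min_{\chi\le\chi^*}\varrho(\chi,\varepsilon)$.
5. Choose $y>0$ such that $CMy\le\varrho^M/4$ and such that $F<y$ implies $\beta\le\varepsilon$ outside $U$.
6. Choose $\delta$ such that $F\le\varrho^My/4$ on $\mathcal R(v,U,\omega,\delta)$.

Start in $\mathcal R(v,U,\omega,\delta)$. For $s\in U$, let $a_s$ be the non-inferior action that is initially most probable. The initial deficit is then at most $\chi_0$. Let $\tau$ be the first $k$ at which one of the following holds:

- (i) $F(\theta_k)\ge y$;
- (ii) iteration $k-1$ was a contact that was not favourable;
- (iii) some superior action has probability at least $\kappa$, or $\beta_k(s)\le\varepsilon$ for some $s\in U$.

For $k<\tau$, condition (5) holds and the deficit is at most $\chi^*$. Hence $H(\pi_k)\le B$, and Lemma B.3(b) applies. By Lemma B.5, at most $M$ of the iterations $k<\tau$ are contacts, so
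$$\mathbb E\sum_{k<\tau}q_k\le M.$$
Since $q_k\ge\eta_k(s)/B$ for $s\in U$, Lemma B.2 shows that $\tau<\infty$ almost surely.

Lemma B.3(b) and Fatou's lemma give $\mathbb EF(\theta_\tau)\le F(\theta_0)+CMy^2$. So (i) holds at $\tau$ with probability at most $\varrho^M/2$.

Let $n_k$ count the contacts before $k\wedge\tau$. By Lemma B.4, the process
$$\varrho^{-n_k}\,\mathbf 1\{\text{all these contacts were favourable}\}$$
is a submartingale. It starts at $1$ and is bounded by $\varrho^{-M}$. So all contacts before $\tau$ are favourable with probability at least $\varrho^M$.

With probability at least $\varrho^M/2$, therefore, only (iii) holds at $\tau$. In that event $\beta\le\varepsilon$ outside $U$, and $\beta\le1-\omega^*$ on $U$ because the deficit is at most $\chi^*$. Hence $\theta_\tau\in\mathcal W$, and $h(\theta_0)\ge\frac12\varrho^M\inf_{\mathcal W}h$. ∎

*Proof of Theorem 2.1.* Let $B\ge1$. By (F4), the set $\{\theta:H(\pi_\theta)\le B\}$ is covered by the finitely many sets $\mathcal R(v,1/(mB))$. It is therefore winning, which is the last claim of the theorem.

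By the Markov property and Lévy's zero–one law, $h(\theta_k)$ tends almost surely to the indicator of convergence. If convergence fails, then $h(\theta_k)\to0$. So $\theta_k$ eventually leaves each of these sets for good, which means $H(\pi_k)\to\infty$. ∎

*Proof of Proposition 2.3.* Here $\xi_k=\lambda w_kD_k$. As in Liu et al. (2024), each step is an improvement. With $t_a=\pi_k(s,a)D_k(s,a)$, the sum $\sum_a\pi_{k+1}(s,a)D_k(s,a)$ is a positive multiple of
$$\sum_at_ae^{\lambda\eta_k(s)t_a}\ge\sum_at_a=0.$$
By (F1), $V^{\pi_k}$ increases to some $v\le V^*$, so $H(\pi_k)$ is bounded. The increments satisfy (3), so the proof of Lemma B.2 applies and gives $D^v\le0$. By (F2), $v=V^*$. ∎

*Proof of Corollary 2.4.* By Theorem 2.1, there are $B$ and $c>0$ such that the unmodified method, started at $\theta_0$, keeps $H\le B$ forever with probability at least $c$.

Each reset is followed by an episode drawn from $\pi_0$. On the event of infinitely many resets, every possible transition is therefore eventually observed. Once this has happened and $2^{-j}\le1/(mB)$, (F4) shows that each reset is the last with conditional probability at least $c$. So the number of resets is almost surely finite.

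After the last reset the check always succeeds, and unvisited states keep their initial logits. Hence every state is joined to $\mathcal T$ by actions whose probabilities are bounded below uniformly in $k$. By (F4), $H(\pi_k)$ is bounded. Theorem 2.1, applied to the unmodified continuation from the start and from each reset, gives convergence. ∎

*Proof of Corollary 2.5.* The problem with time-outs belongs to our class and has $H\le1/(1-\gamma)$. By Theorem 2.1, the probabilities of its suboptimal actions tend to zero.

As $\gamma\uparrow1$, the value of each deterministic policy tends to its original value in $[-\infty,0)$. There are finitely many such policies. So for $\gamma$ close to one, every deterministic policy that is optimal with time-outs is also optimal without them. Hence every originally suboptimal action is also suboptimal with time-outs, and its probability tends to zero. ∎

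### B.5. The examples

*Proof of Theorem 2.2.* We use the problem of Section 3.1. Define the gaps
$$x_i=\theta(u_i,\text{go})-\theta(u_i,\text{stay}),\qquad y_i=\theta(g_i,\text{exit})-\theta(g_i,\text{detour}).$$
Relative to a current index $i$, put
$$d=\theta(o,i)-\theta(o,i+1),\qquad d'=\theta(o,i+1)-\theta(o,i-1),\qquad Y=-x_{i-1}.$$

The *short* episode of type $i$ is $o,u_i,g_i,\mathcal T$. An *$(i,n)$-iteration* consists of $K-1$ such episodes and one episode
$$o,\ u_i,\ g_i,\ \underbrace{u_{i-1},\dots,u_{i-1}}_{n},\ g_{i-1},\ \mathcal T .$$
Put $\mu=\lambda_k/K$. By (1), an $(i,n)$-iteration leaves $x_{i+1}$ and $y_{i+1}$ unchanged and has the increments
$$
\begin{aligned}
\theta(o,\cdot):&\quad\mu(n+3K+1)\big(\pi(o,\cdot)-e_i\big),\\
x_i:&\quad-2\mu(n+2K+1)\,\pi(u_i,\text{stay}),\\
y_i:&\quad2\mu\big[(n+2)\,\pi(g_i,\text{exit})-(K-1)\,\pi(g_i,\text{detour})\big],\\
x_{i-1}:&\quad\mu\big[(n-1)(n+4)\,\pi(u_{i-1},\text{go})-4\,\pi(u_{i-1},\text{stay})\big],\\
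y_{i-1}:&\quad-2\mu\,\pi(g_{i-1},\text{detour}).
\end{aligned}\tag{7}
$$

Call iteration $k$ *$(i,L)$-primed* if $\theta_k$ satisfies:

- (P1) $L\le y_i$, $\ 2y_i\le x_i$, $\ 2x_i\le d$, $\ 40d\le Y$ and $L\le d'$;
- (P2) $2L\le y_{i+1}\le d$, $\ 2y_{i+1}\le x_{i+1}$ and $5L\le y_{i-1}$;
- (P3) $k+1$, $d$, $d'$ and all $|x_j|,|y_j|$ are at most $E:=e^{Y/20}$.

Below, $L$ is sufficiently large, and all constants depend only on $K$ and $\lambda_\pm$.

*Step 1: the first unusual episode enters the trap.* Let $k$ be $(i,L)$-primed. Let $t\ge k$ be the first iteration that contains an episode other than the short one of type $i$, and put $a_j=\pi_j(g_i,\text{detour})$.

Given $t\ge j$, we have $t=j$ with probability at least $a_j$. Hence $Q=\sum_{j=k}^ta_j$ satisfies $\mathbb EQ\le1$. Short episodes only decrease $y_i$. So $a_j\ge a_k$ for $k\le j\le t$, and $t<\infty$ almost surely.

As long as all gaps are within $L/4$ of their values at $k$, (P1) gives
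$$1-\pi_j(o,i)+\pi_j(u_i,\text{stay})\le6e^{-L/2}a_j,\qquad a_j\le e^{-3L/4}.\tag{8}$$
An iteration of short episodes then moves each gap by at most $C_0a_j$. Put $c_0=\min(\frac12,\frac1{4C_0})$. By induction, the gaps are within $L/4$ of their initial values at every $j\le t$ with $\sum_{l=k}^ja_l\le c_0L$.

Consider such a $j$. A stay in $u_{i-1}$ is shorter than $e^{3Y/4}$ with probability at most $e^{-Y/4}$. So the probability that iteration $j$ is neither entirely short nor an $(i,n)$-iteration with $n\ge e^{3Y/4}$ is at most
$$K\big[6e^{-L/2}a_j+Ka_j^2+a_j(e^{-y_{i-1}}+e^{-Y/4})\big]\le Ce^{-L/2}a_j .$$
Sum over $j$, and use $\mathbb P(Q>c_0L)\le1/(c_0L)$. With probability at least $1-C/L$, we have $Q\le c_0L$ and iteration $t$ is an $(i,n)$-iteration with $n\ge e^{3Y/4}$.

On this event, with $y_i$ taken at time $k$, we have $a_j\ge e^{-y_i}/2$. Therefore
$$t-k+1\le Le^{y_i}\le E,\qquad -J(\pi_j)\ge\tfrac12a_je^Y\ge e^{Y/2}\quad(k\le j\le t).\tag{9}$$

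*Step 2: on this event, iteration $t+1$ is $(i+1,2L)$-primed.* At time $t$, all gaps have modulus at most $2E$, and
$$E\le n^{1/15},\qquad cE^{-2}\le\mu\le\lambda_+,\qquad e^{-d}\ge E^{-1},\qquad d-x_i\ge L,\qquad e^{-Y}\ge n^{-4/3}.$$
Also $\pi(o,i+1)\asymp e^{-d}$ and $\pi(o,i-1)\le\pi(o,i+1)/2$, where $\asymp$ denotes equality up to constant factors.

Let hats denote values at time $t+1$, with $\hat d,\hat d',\hat Y$ defined relative to $i+1$. Then (7) gives
$$\hat d\asymp\hat d'\asymp\mu ne^{-d},\qquad\hat Y\asymp\mu ne^{-x_i},\qquad\hat y_i\asymp\mu n,\qquad\hat x_{i-1}\asymp\mu n^2e^{-Y}.$$
Indeed, each right-hand side is at least $cn^{8/15}$, so the old gaps are negligible. These five quantities thus lie between $n^{1/2}$ and $Cn^2$. The gaps $x_{i+1},y_{i+1}$ are unchanged, and $4L\le\hat y_{i-1}\le E$. We check the three conditions.

- In (P1), the first two inequalities come from the old (P2). The fourth holds because $\hat Y/\hat d\ge ce^L$. The other two follow from $n^{1/2}\ge10E$.
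- (P2) follows from $4L\le\hat y_{i-1}\le E$ and $n^{1/2}\ge10E$.
- (P3) holds because $t+2\le3E$ and $Cn^2\le\exp(n^{1/2}/20)$.

*Step 3: iteration.* From an $(i,L)$-primed iteration, Steps 1 and 2 succeed forever with probability at least
$$1-\sum_{j\ge0}\frac C{2^jL}=1-\frac{2C}L .$$
On this event, (9) gives $J(\pi_k)\to-\infty$.

By (9) and (P2), the round following the one above ends by iteration $3E+2Le^{y_{i+1}}\le4E$. Throughout that round, at least $n\ge E^{15}$ steps have already been simulated. Hence the average episode length tends to infinity.

*Step 4: priming from any initialization.* Fix $L$ and $\theta_0$. Every $(i,n)$-iteration has positive probability. We prescribe three of them and read off their effects from (7).

First take a $(0,n_1)$-iteration. For large $n_1$, it makes $y_0\ge L+2\lambda_+$ and makes action $0$ strictly the least probable at $o$.

Next take a $(1,n_2)$-iteration. It leaves $x_2$ unchanged and keeps $y_0\ge L$ without increasing it. As $n_2\to\infty$, the quantities $x_0$, $y_1$, $\theta(o,2)-\theta(o,0)$ and $\theta(o,0)-\theta(o,1)$ all tend to infinity. Choose $n_2$ such that
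$$x_0\ge2y_0,\qquad y_1\ge2L+2\lambda_+,\qquad\pi(o,1)<\pi(o,0)\le\pi(u_2,\text{stay})/40 .$$

Finally take a $(2,n_3)$-iteration. It leaves $x_0,y_0$ unchanged and keeps $y_1\ge2L$ without increasing it. Relative to $i=0$, the quantities $d,d',Y,y_2$ grow linearly in $n_3$, and $x_1$ grows quadratically. Moreover,
$$\frac Yd\to\frac{2\pi(u_2,\text{stay})}{\pi(o,0)-\pi(o,1)}\ge80 .$$
For large $n_3$, iteration $3$ is therefore $(0,L)$-primed. Together with Step 3, this gives positive probability.

The resulting parameter is also $(0,L)$-primed when used as $\theta_0$. Letting $L\to\infty$ proves the claim about the supremum. ∎

*Proof of Proposition 3.1.* Let $x=\theta(\text{stay})-\theta(\text{go})$ and $q=\pi(\text{go})=1/(1+e^x)$, so that $J=-1-e^x$. By (1), one iteration adds $2\lambda$ times the batch mean of $N(1-Nq)$ to $x$. Repeated batches in which all episodes have $N=1$ make $x$ arbitrarily large, and finitely many of them occur with positive probability.

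For $q\le\frac18$, the interval $(\frac1{4q},\frac1{2q}]$ contains at least $\frac1{8q}$ integers. Each is the value of $N$ with probability at least $q/2$. So with probability at least $16^{-K}$, all $K$ lengths fall in this interval. In that case $x$ increases by at least $\lambda e^x/4$, which exceeds $x$ once $x$ is large.

Hence there are $c>0$ and $k_0$ such that, for $k\ge k_0$,
$$-\mathbb E[J(\pi_k)]\ge c\,16^{-Kk}\exp\big(2^{k-k_0}\big).$$
The right-hand side tends to infinity. ∎
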